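# A Short Fourier Proof of the Limit Theorem for Linearized On-Line Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee and Fine proved that the linearized weight iterates of a feedforward network, trained on-line with a small fixed learning constant, have a unique limiting distribution. We prove their theorem from a single two-line lemma on characteristic functions. One application of the lemma produces the limit, and a second shows that every initial distribution leads to it. The proof uses no products of random matrices, reversal of time or coupling, and its only outside ingredient is Lévy's continuity theorem. The same lemma gives the existence of the limiting variance and an error bound for the Gaussian approximation.

## 1 INTRODUCTION

When a neural network is trained on noisy examples, one at a time and with a fixed learning constant, its weights keep fluctuating, and the natural question is whether their distribution settles down. Mukherjee and Fine (1994) showed that it does for the update linearized about the target weights. Their proof controls a block of random matrices through the strong law, uniform integrability and an eigenvalue expansion, and then appeals to a general theorem on random affine maps. Two shorter routes are now available. Both begin with the standard fact that one update is a contraction in mean square.

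The first route couples two runs of the algorithm and obtains a contraction in Wasserstein distance (Dieuleveut, Durmus, Bach, 2020; Mou et al., 2020; Durmus et al., 2021). The standing assumptions of those papers vary, but the argument carries over to our setting. It relies on optimal couplings and on the completeness of the Wasserstein space, and it needs a supplement for initial distributions of infinite variance.

The second route, the shortest we know of, composes the random updates in reverse order (Diaconis, Freedman, 1999; Wu, Shao, 2004). Li et al. (2026) and Lee, Zummo and Wu (2026) give recent applications to gradient descent. Written out for a linear update, it has four steps after the mean-square inequality. One bounds products of the random matrices, sums a random series, identifies the laws of its partial sums with those of the iterates by reversing the data, and removes the term that carries the initial weights.

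This paper keeps the mean-square inequality and applies it to the *argument* of the characteristic function. Only one training example then appears in any estimate, and the additive noise becomes a factor of modulus one. The four steps reduce to two uses of one bound, followed by Lévy's theorem. What we give up is the pathwise information supplied by the second route, which the theorem does not require.

The ingredients have a history. Comparing characteristic functions against $\|t\|^2$ is the idea behind the Fourier metric of Gabetta, Toscani and Wennberg (1995), whose contraction yields steady states in kinetic theory (Carrillo, Toscani, 2007). This is the closest precedent for our method. We allow an extra additive constant in the comparison, so that the initial distribution needs no moments. Lasota and Mackey (1989) and Iosifescu (2003) also treat random iterations through their action on distributions, and Chen, Mou and Maguluri (2021) use characteristic functions to study a vanishing learning constant. Our contribution is the short proof obtained by combining the Fourier comparison with the mean-square inequality. It is complete at the end of Section 3.

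## 2 THE NETWORK AND THE LINEARIZED UPDATE

We work in the model of Mukherjee and Fine. The network $\eta(w,x)$ has weights $w\in\mathbb R^m$, input $x\in\mathbb R^d$, and a scalar output node fed by hidden nodes [1]. The training pairs $(X_n,Y_n)$ are i.i.d. copies of $(X,Y)$, where

$$Y=\eta(w^0,X)+Z$$

and the noise $Z$ is independent of $X$, with mean zero and variance $\sigma^2$. For a learning constant $\mu>0$, put

$$g=\nabla_w\eta(w^0,X),\qquad \mathbf J=\nabla_w\nabla_w\eta(w^0,X),\qquad \mathbf G=gg^T,$$

$$\mathbf H=\mathbf G-Z\mathbf J,\qquad \mathbf A=\mathsf I_m-\mu\mathbf H,\qquad B=\mu Zg .$$

All these matrices are symmetric. The linearized update of the weight error $\tilde W=W-w^0$ is

$$\tilde W_{n+1}=\mathbf A_{n+1}\tilde W_n+B_{n+1}, \tag{1}$$

where the pairs $(\mathbf A_n,B_n)$ are i.i.d. copies of $(\mathbf A,B)$, independent of $\tilde W_0$. We use the Euclidean norm for vectors and the induced norm for matrices.

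Suppose that every activation function is $C^2$, that the hidden ones are bounded together with their first two derivatives, and that $\mathbb E\|X\|^4<\infty$. Then

$$K:=\mathbb E\|\mathbf H\|^2<\infty,\qquad b:=\tfrac12\mathbb E\|B\|^2<\infty,\qquad \mathbb E\mathbf H=\mathbb E\mathbf G,\qquad \mathbb EB=0. \tag{2}$$

To check this, let $R=1+\|x\|$. A node computes $f(s)$ with $s=\sum_jw_jh_j$, where each $h_j$ is a constant, a coordinate of $x$, or the output of an earlier hidden node. Thus $h_j=O(R)$. If the $h_j$ have weight gradients $O(R)$ and Hessians $O(R^2)$ at $w^0$, then so does $s$, by the product rule. So does $f(s)$, because

$$\nabla f(s)=f'(s)\nabla s,\qquad \nabla\nabla f(s)=f''(s)\nabla s\,\nabla s^T+f'(s)\nabla\nabla s,$$

and $f'(s)$ and $f''(s)$ are bounded. At a hidden node this boundedness is assumed, and at the output node it holds because $s$ is bounded. Induction over the layers gives $\|g\|^2+\|\mathbf J\|\le C(1+\|X\|)^2$. Since $Z$ is centered, square-integrable and independent of $X$, (2) follows.

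## 3 EXISTENCE AND UNIQUENESS OF THE LIMIT

We shall use Lévy's continuity theorem (Kallenberg, 2002, Ch. 5): *if characteristic functions on $\mathbb R^m$ converge pointwise to a function continuous at $0$, then that function is the characteristic function of a distribution, to which the corresponding distributions converge weakly.*

Let $\tilde W_n$ have characteristic function $\phi$. Conditioning on $(\mathbf A_{n+1},B_{n+1})$ in (1), and using $\mathbf A^T=\mathbf A$, shows that $\tilde W_{n+1}$ has characteristic function

$$S\phi(t)=\mathbb E\big[e^{it^TB}\phi(\mathbf At)\big].$$

**Lemma 1** *Assume (2), and let the least eigenvalue $\delta$ of $\mathbb E\mathbf G$ be positive. Let $0<\mu\le\delta/K$ and $\rho=1-\mu\delta$. If $\epsilon,c\ge0$ and two characteristic functions satisfy $|\phi(t)-\psi(t)|\le\epsilon+c\|t\|^2$ for all $t$, then*

$$|S^n\phi(t)-S^n\psi(t)|\le\epsilon+c\rho^n\|t\|^2\qquad\text{for all } t \text{ and } n.$$

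*Proof:* Expanding the square gives

$$\mathbb E\|\mathbf At\|^2=\|t\|^2-2\mu\,t^T(\mathbb E\mathbf G)t+\mu^2\mathbb E\|\mathbf Ht\|^2\le\rho\|t\|^2,$$

so in particular $0\le\rho<1$. Therefore

$$|S\phi(t)-S\psi(t)|\le\mathbb E|\phi(\mathbf At)-\psi(\mathbf At)|\le\epsilon+c\rho\|t\|^2,$$

and the claim follows by induction. ∎

Two applications of the lemma give the theorem.

**Theorem 1 (Mukherjee, Fine)** *Suppose that the activation functions of the feedforward net $\eta$ are $C^2$, and that those of the hidden nodes are bounded together with their first two derivatives. Suppose also that the i.i.d. training pairs have finite moments (order four suffices) and that $\mathbb E\mathbf G$ is positive definite. Then, for $0<\mu\le\delta/K$, the iterates (1) converge in distribution to a limit that is the same for every distribution of $\tilde W_0$. This limit is the only stationary distribution of (1).*

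*Proof:* The start $\tilde W_0=0$ has the constant characteristic function $1$. Since $\mathbb EB=0$,

$$|S1(t)-1|=\big|\mathbb E[e^{it^TB}-1-it^TB]\big|\le b\|t\|^2 .$$

Lemma 1 with $\epsilon=0$ gives

$$|S^{n+1}1(t)-S^n1(t)|\le b\rho^n\|t\|^2. \tag{3}$$

Hence $S^n1$ converges, uniformly on bounded sets, to a continuous function $\phi_*$.

Now let $\phi$ be any characteristic function and let $\epsilon>0$. We have $|\phi-1|\le\epsilon$ on some ball $\|t\|\le r$ and $|\phi-1|\le2$ everywhere, so $|\phi(t)-1|\le\epsilon+2r^{-2}\|t\|^2$. Lemma 1 gives $\limsup_n|S^n\phi(t)-S^n1(t)|\le\epsilon$. Thus $S^n\phi\to\phi_*$ pointwise, and Lévy's theorem gives the asserted convergence.

Finally, $S\phi_*=\phi_*$ by bounded convergence, and any stationary $\phi$ satisfies $\phi=S^n\phi\to\phi_*$. ∎

## 4 MEAN AND COVARIANCE OF THE LIMIT

Let $\tilde W$ have the limiting distribution. Mukherjee and Fine assume that its mean and variance exist. We can deduce this from (3). Summing over $n$, with $b=\frac12\mu^2\sigma^2\operatorname{tr}\mathbb E\mathbf G$, gives

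$$|\phi_*(t)-1|\le\frac{\mu\sigma^2\operatorname{tr}\mathbb E\mathbf G}{2\delta}\,\|t\|^2. \tag{4}$$

By Fatou's lemma,

$$\mathbb E(t^T\tilde W)^2\le\liminf_{s\to0}\frac{2[1-\operatorname{Re}\phi_*(st)]}{s^2}\le\frac{\mu\sigma^2\operatorname{tr}\mathbb E\mathbf G}{\delta}\,\|t\|^2 .$$

So $\Sigma=\mathbb E\tilde W\tilde W^T$ is finite and $O(\mu)$. Also (4) gives $\nabla\phi_*(0)=0$, that is, $\mathbb E\tilde W=0$.

Stationarity now yields $\Sigma=\mathbb E[\mathbf A\Sigma\mathbf A]+\mu^2\sigma^2\mathbb E\mathbf G$. In terms of $\Delta=\Sigma-\frac12\mu\sigma^2\mathsf I_m$, this reads

$$(\mathbb E\mathbf G)\Delta+\Delta(\mathbb E\mathbf G)=\mu\,\mathbb E[\mathbf H\Sigma\mathbf H]=O(\mu^2).$$

In an orthonormal eigenbasis of $\mathbb E\mathbf G$, the left side multiplies each entry of $\Delta$ by a number at least $2\delta$. Hence

$$\Sigma=\tfrac12\mu\sigma^2\mathsf I_m+O(\mu^2).$$

The covariance stated by Mukherjee and Fine is the leading term. For $m=1$ the exact value is $\mu\sigma^2\mathbb E\mathbf G/(2\mathbb E\mathbf G-\mu\mathbb E\mathbf H^2)$.

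## 5 AGREEMENT WITH THE GAUSSIAN APPROXIMATION

Gaussian limits as $\mu\to0$ are well known in stochastic approximation (Pflug, 1986; Durmus et al., 2021). For (1), Mukherjee and Fine support such a limit by moment calculations and simulation. A third use of Lemma 1 proves it.

Assume $\sigma>0$, since otherwise $\tilde W=0$ by (4). Let $q(u)=\exp(-\sigma^2\|u\|^2/4)$, and let $\gamma(t)=q(\sqrt\mu\,t)$ be the characteristic function of $\mathcal N(0,\frac12\mu\sigma^2\mathsf I_m)$. Write

$$u=\sqrt\mu\,t,\qquad \theta=t^TB=\sqrt\mu\,Zg^Tu,\qquad D=q(u-\mu\mathbf Hu)-q(u).$$

Then

$$S\gamma(t)-\gamma(t)=q(u)\,\mathbb E[e^{i\theta}-1]+\mathbb ED+\mathbb E[(e^{i\theta}-1)D].$$

The functions $\|u\|q(u)$, $\nabla q(u)=-\frac12\sigma^2q(u)u$ and $\nabla\nabla q(u)$ are bounded. Moreover $\mathbb E\|Zg\|^3<\infty$, since $Z=Y-\eta(w^0,X)$ and $g$ are independent and have finite third moments. Taylor's theorem therefore gives, with constants independent of $u$ and $\mu$,

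$$\begin{aligned}
q(u)\,\mathbb E[e^{i\theta}-1]&=-\tfrac12\mu\sigma^2q(u)\,u^T(\mathbb E\mathbf G)u+O(\mu^{3/2}\|u\|^2),\\
\mathbb ED&=+\tfrac12\mu\sigma^2q(u)\,u^T(\mathbb E\mathbf G)u+O(\mu^{2}\|u\|^2),\\
\mathbb E|(e^{i\theta}-1)D|&\le\mu\sup\|\nabla q\|\;\mathbb E\big[|\theta|\,\|\mathbf Hu\|\big]=O(\mu^{3/2}\|u\|^2).
\end{aligned}$$

The leading terms cancel, leaving $|S\gamma(t)-\gamma(t)|\le C\mu^{5/2}\|t\|^2$. By Lemma 1, $|S^{n+1}\gamma(t)-S^n\gamma(t)|\le C\mu^{5/2}\rho^n\|t\|^2$. Summing over $n$, and using $S^n\gamma\to\phi_*$ and $1-\rho=\mu\delta$, we obtain

$$\Big|\mathbb E\,e^{iu^T\tilde W/\sqrt\mu}-e^{-\sigma^2\|u\|^2/4}\Big|\le\frac C\delta\sqrt\mu\,\|u\|^2\qquad\text{for all }u. \tag{5}$$

For the linearized update, one lemma has thus given both conclusions:

1. For each small $\mu$, the iterates have a single limiting distribution, whatever the initial distribution.

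2. As $\mu\to0$, the law of $\tilde W/\sqrt\mu$ tends to $\mathcal N(0,\frac12\sigma^2\mathsf I_m)$, with the error bound (5).

## Footnotes

[1] The output node may also read $x$ directly if its activation has bounded first and second derivatives, as linear and logistic activations do. The check of (2) is unchanged. For such a node some restriction is necessary for the theorem itself. Take $\eta=f(wx)$, $w^0=1$, $\mathbb P(X=k)=2^{-k}$ for $k\ge1$, and $Z=\pm1$ with equal probabilities. Let $f$ be smooth with $f(k)=0$, $f'(k)=1$ and $f''(k)=\exp(2^k)$. Then $\mathbb E\log|\mathbf A|=+\infty$ for all but countably many $\mu$. By the strong law, the distance between the runs started at $0$ and $1$ on the same data tends to infinity, so they cannot both converge in distribution.

## References

Carrillo, J.A., and Toscani, G. "Contractive Probability Metrics and Asymptotic Behavior of Dissipative Kinetic Equations," *Riv. Mat. Univ. Parma* (7), vol. 6, pp. 75-198, 2007.

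Chen, Z., Mou, S., and Maguluri, S.T. "Stationary Behavior of Constant Stepsize SGD Type Algorithms: An Asymptotic Characterization," arXiv:2111.06328, 2021.

Diaconis, P., and Freedman, D. "Iterated Random Functions," *SIAM Review,* vol. 41, pp. 45-76, 1999.

Dieuleveut, A., Durmus, A., and Bach, F. "Bridging the Gap between Constant Step Size Stochastic Gradient Descent and Markov Chains," *Ann. Statist.,* vol. 48, pp. 1348-1382, 2020.

Durmus, A., Moulines, E., Naumov, A., Samsonov, S., Scaman, K., and Wai, H.-T. "Tight High Probability Bounds for Linear Stochastic Approximation with Fixed Stepsize," arXiv:2106.01257, 2021.

Gabetta, E., Toscani, G., and Wennberg, B. "Metrics for Probability Distributions and the Trend to Equilibrium for Solutions of the Boltzmann Equation," *J. Stat. Phys.,* vol. 81, pp. 901-934, 1995.

Iosifescu, M. "A Simple Proof of a Basic Theorem on Iterated Random Functions," *Proc. Romanian Acad., Ser. A,* vol. 4, no. 3, 2003.

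Kallenberg, O. *Foundations of Modern Probability,* 2nd ed. Springer-Verlag, New York, 2002.

Lasota, A., and Mackey, M.C. "Stochastic Perturbation of Dynamical Systems: The Weak Convergence of Measures," *J. Math. Anal. Appl.,* vol. 138, pp. 232-248, 1989.

Lee, Y., Zummo, J., and Wu, W.B. "A Nonlinear Time-Series Theory for Constant-step SGD with Momentum," arXiv:2610.16034, 2026.

Li, J., Lou, Z., Richter, S., and Wu, W.B. "Stochastic Gradient Descent: A Nonlinear Time Series Perspective," arXiv:2610.20894, 2026.

Mou, W., Li, C.J., Wainwright, M.J., Bartlett, P.L., and Jordan, M.I. "On Linear Stochastic Approximation: Fine-grained Polyak-Ruppert and Non-Asymptotic Concentration," arXiv:2004.04719, 2020.

Mukherjee, S., and Fine, T.L. "Asymptotics of Gradient-based Neural Network Training Algorithms," *Advances in Neural Information Processing Systems 7,* 1994.

Pflug, G.Ch. "Stochastic Minimization with Constant Step-Size: Asymptotic Laws," *SIAM J. Control Optim.,* vol. 24, pp. 655-666, 1986.

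Wu, W.B., and Shao, X. "Limit Theorems for Iterated Random Functions," *J. Appl. Prob.,* vol. 41, pp. 425-436, 2004.
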